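\documentclass[11pt]{article}

\usepackage{amsmath, amssymb}

\def\bop{\noindent {\bf Proof.}\ }
\def\eop{\hfill $\Box$ \vspace{0.4cm}}
\def\vt{\vartheta}
\def\P{{\rm P}}
\def\E{{\rm E}}
\def\cR{{\mathcal R}}
\def\cN{{\mathcal N}}
\def\bR{{\mathbb R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Short Proof of the Lower Bound on the Robustness of Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of K\r{u}rkov\'{a}: a ReLU classifier with $n$ units keeps the label of an input $x \in \bR^d$ under a uniformly random perturbation of length $r$ with probability at least $1-n\,e^{-a(x)^2d/(2r^2)}$. Here $a(x)$ is the distance from $x$ to the boundaries of the partition induced by the network. The known argument constructs the regions of this partition, counts their faces, and quotes a geometric estimate for spherical caps. Ours needs none of these steps. We treat one unit by changing the signs of the coordinates of the perturbation, and pass from $n-1$ to $n$ units by substituting an affine function for the first unit. The constants and the exceptional set are those of the original theorem, and the proof covers arbitrary feedforward connections.
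\end{abstract}

\section{Introduction}

A classifier that works with measured data should not change its answer because of a small amount of noise. Szegedy et al.~\cite{sz14} found that neural networks can be misled by tiny perturbations when these are chosen deliberately. Random perturbations are much less harmful. Fawzi et al.\ quantified this difference by a factor of order $\sqrt d$, where $d$ is the input dimension, first for linear classifiers \cite{fff15} and then for decision boundaries of small curvature \cite{fmf16}.

For ReLU networks of any depth with $n$ units, K\r{u}rkov\'{a} \cite[Theorem 4.2]{ku26} proved that a random perturbation of length $r$ changes the label of $x$ with probability at most
$$n\,e^{-\frac{a(x)^2 d}{2r^2}},$$
where $a(x)$ is the distance from $x$ to the boundaries of the regions on which no unit switches on or off. Her proof has three steps. First, each region is built layer by layer as a polyhedron with at most $n$ faces. Second, $a(x)$ is compared with the distances to the hyperplanes carrying these faces. Third, the measures of the spherical caps cut off by these hyperplanes are estimated and added.

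The shortest earlier route known to us has the same three steps, with the first two taken from work on robustness certificates. Croce and Hein \cite{ch18}, Croce et al.~\cite{cah19}, and Singla and Feizi \cite{sf19} describe a region by one inequality per unit, using products of weight matrices masked by the activation pattern (see also \cite{hr19}). The distance to its boundary is computed in \cite[Section 3]{cah19}. The cap estimate has a well-known elementary proof, which passes from surface measure to volume and encloses a spherical sector in a ball, with separate constructions for large and small caps \cite{ba97,tk12}.

In this paper, we prove the probability bound itself by induction on the number of units, so that no description of the regions is needed. This becomes possible once connections are allowed to skip layers. Removing a single unit may destroy a layered architecture, but the larger class is closed under this operation. The first unit is always an ordinary perceptron acting on the input, so the induction never has to find the hyperplane of a deeper unit. For the perceptron, a one-line calculation gives the required exponent for all $a$, $r$ and $d$, without volumes or a distinction between large and small caps. The only tools from probability are Markov's inequality and the union bound.

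Both devices have earlier sources. Removing one unit at a time is the gate elimination method of circuit complexity (see, e.g., \cite{we87}), and absorbing a ReLU of fixed sign into later weights is familiar from depth lower bounds (see, e.g., \cite{sa26}). Unrolling our recursion would give the decision tree that Aytekin \cite{ay22} derives from matrix products. The calculation with signs is that of Hoeffding \cite{ho63}, applied to a sign-symmetric vector as by Efron \cite{ef69}; its use for caps may well be folklore. Our contribution is the proof assembled from these devices, which shows that the structure theorem underlying \cite{ku26} can be dispensed with.

Section~\ref{sec:prel} fixes the notation and identifies the exceptional set. Section~\ref{sec:prob} defines local robustness and estimates it for one perceptron. Section~\ref{sec:deep} proves the theorem for deep networks and then comments on its scope. Section~\ref{sec:concl} is a brief summary.

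\section{Preliminaries} \label{sec:prel}

The {\em Heaviside function} $\vt$ equals $1$ on $(0,\infty)$ and $0$ on $(-\infty,0]$, and the {\em rectified linear function} is $\rho(t)=t\,\vt(t)$. We write $B_a(x)$ for the open Euclidean ball in $\bR^d$ with center $x$ and radius $a$.

A {\em network} $\cN$ with $n \geq 0$ units computes from an input $y \in \bR^d$, successively for $i=1,\dots,n$, the values
$$g_i = A_i(y,z_1,\dots,z_{i-1}), \qquad z_i=\psi_i(g_i),$$
where each $A_i$ is a real affine function and each $\psi_i$ is $\rho$ or $\vt$. Its {\em activation pattern} at $y$ is
$$\sigma_{\cN}(y):=\bigl(\vt(g_1(y)),\dots,\vt(g_n(y))\bigr)\in\{0,1\}^n.$$
If the last unit is Heaviside, the {\em input-output (I/O) function} $f_{\cN}:=z_n$ is the last coordinate of $\sigma_{\cN}$. The networks of \cite{ku26}, which have $L-1$ layers of ReLU units and one Heaviside output, take this form when their $n=n_1+\dots+n_L$ units are listed layer by layer.

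The nonempty level sets of $\sigma_{\cN}$ are called {\em regions}. The union of their boundaries is the closed set
$$H(\cN):=\{y\in\bR^d \mid \sigma_{\cN} \mbox{ is not constant on any neighborhood of } y\}.$$
This is the exceptional set $H$ of \cite{ku26}. Indeed, the sets denoted there by $D_L(x^*)$ are defined by requiring the argument of every unit to be positive or nonpositive just as it is at $x^*$. So they are our regions, and $H$ is the union of their faces. The statement of \cite[Theorem 4.2]{ku26} only asserts that some union of subsets of hyperplanes will serve. We prove it for this particular set.

\section{Probabilistic bound for one perceptron} \label{sec:prob}

Fix $r>0$ and let $\xi=(\xi_1,\dots,\xi_d)$ be uniformly distributed on the sphere of radius $r$ about the origin. Following \cite{ku26}, the {\em local robustness} of a classifier $f$ at $x$ is
$$\cR(f,x,r):=\P[\,f(x+\xi)=f(x)\,].$$

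We start with a single unit. The idea is to rotate its weight vector to the diagonal, where all coordinates of $\xi$ enter with equal weights.

\begin{theorem} \label{th:one}
If $h(y)=\vt(v\cdot y+b)$ is constant on $B_a(x)$, where $a>0$, then
$$\P[\,h(x+\xi)\neq h(x)\,]\leq e^{-\frac{a^2d}{2r^2}}.$$
\end{theorem}

\bop
We may assume $v \neq 0$, as otherwise $h$ is constant. The perturbations that change $h$ then form a half-space disjoint from $B_a(0)$, so they all satisfy $u\cdot\xi\geq a$, where $u$ is the unit normal pointing into this half-space. By orthogonal invariance, $u\cdot\xi$ has the same distribution as $S/\sqrt d$, where $S=\xi_1+\dots+\xi_d$.

The distribution of $\xi$ is also preserved by the $2^d$ changes of signs of its coordinates. Averaging over them and using $\cosh t\leq e^{t^2/2}$ (compare the power series), we get
$$\E\,e^{\lambda S}=\E\prod_{k=1}^d\cosh(\lambda\xi_k)\leq \E\prod_{k=1}^d e^{\lambda^2\xi_k^2/2}=e^{\lambda^2r^2/2}.$$
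Markov's inequality with $\lambda=a\sqrt d/r^2$ gives
$$\P[\,S\geq a\sqrt d\,]\leq e^{\lambda^2r^2/2-\lambda a\sqrt d}=e^{-\frac{a^2d}{2r^2}}.$$
\eop

\section{Robustness of deep networks} \label{sec:deep}

The next theorem contains \cite[Theorem 4.2]{ku26} as the case of layered networks. It makes no assumption of general position on the weights.

\begin{theorem} \label{th:deep}
Let $\cN$ be a network on $\bR^d$ with $n$ units, the last of which is Heaviside, and let $H=H(\cN)$. Then:\\
(i) $H$ is contained in finitely many hyperplanes;\\
(ii) for every $x\in\bR^d\setminus H$ and every $r>0$,
$$\cR(f_{\cN},x,r)\geq 1-n\,e^{-\frac{a(x)^2d}{2r^2}},$$
where $a(x)$ is the Euclidean distance from $x$ to $H$.
\end{theorem}

\bop
In any network with $n\geq1$ units, $g_1$ is an affine function of the input, so $h:=\vt(g_1)$ is a perceptron. Let $s\in\{0,1\}$. On the set $\{h=s\}$, the output $z_1$ agrees with an affine function of the input: $s\,g_1$ for a ReLU unit, and $s$ for a Heaviside unit. Substitute this function for $z_1$ in $A_2,\dots,A_n$ and delete the first unit. The result is a network $\cN_s$ on $\bR^d$ with $n-1$ units. The substitution changes no value on $\{h=s\}$, so
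\begin{equation} \label{eq:elim}
\sigma_{\cN}(y)=\bigl(s,\sigma_{\cN_s}(y)\bigr)\qquad\mbox{whenever } h(y)=s.
\end{equation}
Both parts follow from (\ref{eq:elim}) by induction on $n$, over all networks. For $n=0$ the pattern is constant and there is nothing to prove.

(i) By (\ref{eq:elim}), $\sigma_{\cN}$ is locally constant wherever $h$, $\sigma_{\cN_0}$ and $\sigma_{\cN_1}$ all are. So $H(\cN)$ is covered by $H(\cN_0)$, $H(\cN_1)$ and at most one more hyperplane.

(ii) We show that if $\sigma_{\cN}$ is constant on a ball $B_a(x)$ with $a>0$, then
\begin{equation} \label{eq:main}
\P[\,\sigma_{\cN}(x+\xi)\neq\sigma_{\cN}(x)\,]\leq n\,\varepsilon, \qquad\mbox{where } \varepsilon=e^{-\frac{a^2d}{2r^2}}.
\end{equation}
Put $s=h(x)$. By (\ref{eq:elim}), both $h$ and $\sigma_{\cN_s}$ are constant on $B_a(x)$, and a perturbation that changes $\sigma_{\cN}$ must change $h$ or $\sigma_{\cN_s}$. The first event has probability at most $\varepsilon$ by Theorem~\ref{th:one}, and the second at most $(n-1)\,\varepsilon$ by induction. This proves (\ref{eq:main}).

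Finally, the ball $B_{a(x)}(x)$ is connected and misses $H$, so $\sigma_{\cN}$ is constant on it. As $f_{\cN}$ is a coordinate of $\sigma_{\cN}$, part (ii) follows from (\ref{eq:main}) with $a=a(x)$. (If $H$ is empty, then $f_{\cN}$ is constant, $a(x)=\infty$, and both sides of (ii) equal $1$.)
\eop

This completes the proof of the main result; the rest of the section concerns its scope. The structure theorem \cite[Theorem 4.1]{ku26} was not used above, but it too follows from (\ref{eq:elim}).

\begin{corollary}
Every region of a network with $n$ units is an intersection of at most $n$ open or closed half-spaces.
\end{corollary}

\bop
By (\ref{eq:elim}), a region $\{\sigma_{\cN}=(s,\tau)\}$ equals $\{h=s\}\cap\{\sigma_{\cN_s}=\tau\}$. The first set is a half-space or $\bR^d$, and induction applies to the second.
\eop

Inequality (\ref{eq:main}) controls the whole pattern, and hence every function of it. So it includes the bound for shallow Heaviside networks \cite[Corollary 3.2]{ku26}. It also applies to convolutional networks, provided that each maximum $\max(p,q)=q+\rho(p-q)$ used in pooling is counted as a unit.

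Classification into $K$ classes is covered as well. Suppose that the label is the least index of a largest score among $q_1,\dots,q_K$, where the scores are affine in $(y,z_1,\dots,z_n)$, and that $x$ has label $c$. Append the units $\vt(q_c-q_k)$ for $k<c$ and $\vt(q_k-q_c)$ for $k>c$. Their outputs determine whether the label is $c$. So the bound holds with $n+K-1$ in place of $n$ and with the set $H$ of the enlarged network.

On the other hand, $H$ cannot be replaced by the smaller set that separates the two classes. The function $f(y)=\vt(\|y\|_1-1)$ is computed by $2d+1$ units, since $|t|=\rho(t)+\rho(-t)$, and the boundary between its classes has distance $d^{-1/2}$ from the origin. For $r=d^{-1/4}$, such a replacement would give
$$\cR(f,0,r)\geq 1-(2d+1)\,e^{-\sqrt d/2},$$
which tends to $1$ as $d\to\infty$. However, H\"older's inequality gives $r^6\leq\|\xi\|_1^2\sum_k\xi_k^4$. Together with the standard moment $\E\,\xi_k^4=3r^4/(d(d+2))$ and Markov's inequality, this yields
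$$\cR(f,0,r)=\P[\,\|\xi\|_1\leq1\,]\leq\P\Bigl[\,\sum_{k=1}^d\xi_k^4\geq r^6\Bigr]\leq\frac{3}{(d+2)\,r^2}\leq\frac{3}{\sqrt d}.$$

\section{Conclusion} \label{sec:concl}

We proved the robustness bound of \cite{ku26}, with its original constants and exceptional set, from two observations. A perceptron that is constant on $B_a(x)$ switches with probability at most $e^{-a^2d/(2r^2)}$, by the symmetry of the sphere under changes of signs. And as long as the first unit of a network does not switch, the network behaves like one with a unit fewer. Each unit therefore adds the same term to the bound. Layers never enter the argument, which explains why the estimate does not depend on the depth.

\end{document}
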